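# Reciprocity from inhibition

Claude

*Autonomous unpublished manuscript*

**A sharp gate criterion for causal abstraction with feedback**

## Abstract

Call a finite, deterministic, loopless system of structural equations *simple* if every point intervention has exactly one solution, and *solvable* if every point intervention has at least one. We ask which systems are abstractions of simple Boolean networks built from a given gate library. Constants may be wired in, nodes may be grouped or hidden, and every node is open to intervention. The answer turns on the inhibition gate $u\wedge\neg v$. If neither it nor its negation arises from a library gate by fixing and identifying inputs, then every abstraction is simple, whatever the feedback graph. Otherwise the abstractions are exactly the solvable systems.

For libraries that are complete for acyclic circuits, exactly three classes occur: the ultrametric contractions, the systems solved by iterated elimination of values, and all solvable systems. They are attained by NAND, by {AND, OR, NOT}, and by inhibition, respectively. The universal construction has size polynomial in the number and bit length of the variables and in the size of a circuit solving the target's interventions. It does not keep the target's graph. For an explicit family of monotone targets, keeping the graph requires doubly exponentially many states.

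**Keywords.** Causal abstraction; cyclic structural equations; unique solvability; functional completeness; Boolean network; inhibition.

## 1 Problem, background and contribution

### 1.1 What can well-posed feedback be made of?

Autio [1] asks whether a coarse description of interacting components preserves their joint solutions under intervention. The criterion found there concerns the wiring: preservation is guaranteed precisely when the partially merged coordinates induce an acyclic graph. The smallest failure starts from the simple nine-state system

$$N(a,b)=(b,-a),\qquad a,b\in\mathbb Z_3. \tag{1}$$

Recording only whether each coordinate is zero gives $(u,v)\mapsto(v,u)$, which has a spurious second equilibrium.

The graph criterion gives no guarantee when large modules, each summarized by a few values, act on one another in a cycle. Autio asks whether such a system can be certified without enumerating its interventional solutions. We approach this through the parts from which the modules are built. Which parts make every abstraction faithful? Which parts suffice to build every well-posed whole?

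Without feedback, the second question has a classical answer: NAND suffices, and Post [2] classified all sufficient libraries. With feedback, replacing a mechanism by a circuit creates new places to intervene, and an intervention there can destroy unique solvability. Libraries that compute the same functions need no longer support the same causal models.

We answer both questions for Boolean gates. Every library is either safe, in that no abstraction has a spurious equilibrium, or universal, in that every solvable system appears (Theorem 3.1). A check of single gates decides which. Theorem 4.1 identifies the exact class of abstractions for every functionally complete library. Theorem 5.1 shows that keeping the coarse graph can be extremely costly.

### 1.2 Earlier work, and what is added

We use constructive abstraction as developed by Beckers and Halpern [3] and, for cyclic models, by Geiger et al. [4]. Simplicity is the deterministic form of the condition of Bongers et al. [5]. Simple Boolean networks are the unique sink orientations of Szabó and Welzl [6], to whom Lemma 3.2 is due. Richard [7] characterizes them by forbidden subnetworks. For monotone mechanisms, Lemma 3.3 is elementary and is related to Aracena's theorem on networks without negative cycles [8].

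Our construction uses a known three-node network. It appears, up to relabelling, in [7, Example 1], as a process without causal order in Baumeler and Wolf [9], and as a nonconvergent example in [1, Section 6]. Excluding misbehaving participants round by round is borrowed from player elimination in secure computation [10]. The chordless-cycle argument in Section 4.1 has precedents in [7] and in Wang, Chen and Wang [11].

The two smaller classes in our classification also have familiar relatives. Iterated elimination of values underlies the ternary analysis of cyclic circuits [12, 13] and point rationalizability in games [14]. Robert [15] relates discrete contraction to acyclicity. Existing dichotomies for networks with restricted local rules [16, 17] classify the complexity of decision problems.

The contribution here is the classification of what each library can realize under abstraction, including the universality of one two-input gate, together with the lower bound. We know of no earlier statement of these results.

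## 2 Systems, gate libraries and realization

A *system* is a map $G:Y\to Y$, where $Y=\prod_{i\in V}Y_i$ is a finite product of finite nonempty sets and $G_i$ does not depend on $y_i$. The *point intervention* $G^{B=b}$ clamps the coordinates in $B\subseteq V$, replacing their mechanisms by the constants $b_i$. Its *solutions* are its fixed points. The system is *solvable* if every point intervention, including the empty one, has a solution. It is *simple* if that solution is always unique.

A *network* is a system $F$ on $\{0,1\}^W$. Its coordinates are called *nodes*. A node $w$ is *satisfied* at $x$ if $F_w(x)=x_w$.

A *minor* of a Boolean function is obtained by substituting constants or variables for its arguments, with repetition allowed. A *library* $\mathcal L$ is any set of Boolean functions. In an *$\mathcal L$-network*, each mechanism is a constant or a minor of a member of $\mathcal L$. The library is *complete* if acyclic circuits of such gates compute every Boolean function.

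Up to negating the output and exchanging the inputs, four two-variable functions depend on both variables:

$$u\wedge v,\qquad u\vee v,\qquad u\oplus v,\qquad u\wedge\neg v .$$

We call them conjunction, disjunction, parity and *inhibition*. A library *has* one of them if that function or its negation is a minor of some member. Thus NAND has only conjunction, while a multiplexer has inhibition. A library of monotone, antitone and affine gates has no inhibition, since each of these properties passes to minors.

**Definition 2.1.** A simple network $F$ *realizes* $G$ if there are disjoint *clusters* $W_i\subseteq W$ and surjections $q_i:\{0,1\}^{W_i}\to Y_i$, for $i\in V$, with the following property. Whenever the clusters indexed by $B\subseteq V$ are clamped to values $b$, the network's solution $x$ satisfies

$$q(x)\in\mathrm{Fix}\big(G^{B=q_B(b)}\big).$$

Here $q(x)=(q_i(x_{W_i}))_{i\in V}$. The nodes of $H=W\setminus\bigcup_iW_i$ are *hidden*. We write $\mathcal R(\mathcal L)$ for the class of systems realized by simple $\mathcal L$-networks.

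Taking $B=V\setminus\{i\}$ shows that the property is equivalent to the following local condition for all $i$ and $x$:

$$\text{all nodes of }W_i\cup H\text{ are satisfied at }x\quad\Longrightarrow\quad q_i(x)=G_i(q(x)). \tag{2}$$

To compare with [1], treat each cluster as one coordinate, whose mechanism returns its part of the solution when all other clusters are clamped. The resulting system is simple, and (2) is exactly Autio's descent equation for it.

Every realized system is solvable. If it is simple, then $q$ matches the fine and coarse solution sets under every cluster intervention. The realization is then an exact constructive abstraction.

We will prove simplicity by the following bookkeeping. Fix an intervention. A set $K$ of nodes is *settled* if there is an assignment $\xi$ such that, at every state $x$, the intervened equations of $K$ hold exactly when $x_K=\xi$. A node whose intervened mechanism is constant given $\xi$ can be added to a settled set. So can a block whose equations, given $\xi$, involve only that block and have exactly one solution. If $W$ is settled, the intervention has a unique solution.

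## 3 The inhibition theorem

For size bounds, fix $\ell\ge1$ and surjections $\rho_i:\{0,1\}^\ell\to Y_i$, so that words name values. A *solver* for $G$ is an acyclic circuit of two-input gates. It receives a set $B$ and words for the clamp values, and returns words for some solution of that intervention. Every solvable system has a solver.

**Theorem 3.1.** *For any library $\mathcal L$, the following are equivalent:*

*(i) $\mathcal L$ has no inhibition.*

*(ii) Every system in $\mathcal R(\mathcal L)$ is simple.*

*(iii) Some simple system lies outside $\mathcal R(\mathcal L)$.*

*(iv) The nine-state system (1) lies outside $\mathcal R(\mathcal L)$.*

*If $\mathcal L$ has inhibition, then $\mathcal R(\mathcal L)$ is the class of all solvable systems. A target with $n$ coordinates and a solver of size $s$ is then realized with $O(ns+n^3\ell)$ nodes.*

### 3.1 Safety: without inhibition, some node comes first

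**Lemma 3.2** ([6]). *Negating one mechanism of a simple network gives a simple network.*

*Proof.* Let $F_w$ be the mechanism, and fix an intervention that leaves $w$ free. Let $x^a$ be the solution when $w$ is also clamped to $a$. Solutions of the original intervention correspond to fixed points of $a\mapsto F_w(x^a)$. A self-map of $\{0,1\}$ has exactly one fixed point precisely when it is constant. Negation preserves this property. □

**Lemma 3.3.** *Let $F$ be a nonempty simple network. Suppose no mechanism becomes an inhibition or its negation when all but two variables are fixed. Then some mechanism is constant.*

*Proof.* Take a counterexample with the fewest nodes. It has at least two, since it is loopless. Fixing any node $v$ at 1 leaves a smaller network satisfying the hypotheses. Hence there is a node $\pi(v)\ne v$ whose mechanism is constant when $x_v=1$. Let $C$ be a cycle of the map $\pi$.

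For each $v\in C$ and $w=\pi(v)$, negate $F_w$ if necessary so that this constant is 1. By Lemma 3.2 we still have a counterexample. Now

$$F_w=x_v\vee h_w,$$

where $h_w$ does not depend on $x_v$. If $h_w$ fell from 1 to 0 when some $x_u$ rose from 0 to 1, then $F_w$ would restrict to $x_v\vee\neg x_u$. This is a negated inhibition, so $h_w$ must be monotone. It is not identically 1, because $F_w$ is not constant. Therefore $F_w(0)=0$.

Clamp every node outside $C$ to 0. Both the all-zero and the all-one assignment to $C$ are solutions, contradicting simplicity. □

A *box* is a product $S=\prod_iS_i$ of nonempty sets $S_i\subseteq Y_i$. Call it *self-sustaining* if it has more than one point and

$$S_i\subseteq G_i(S)\qquad\text{whenever }|S_i|\ge2 .$$

Call $G$ *eliminative* if it has no self-sustaining box.

Equivalently, under every intervention, iterating $S\mapsto\prod_iG_i^{B=b}(S)$ from $Y$ ends at a single point. Indeed, the iterates decrease to a fixed box, which is self-sustaining unless it is a point. Conversely, a self-sustaining box lies in every iterate once its singleton coordinates are clamped.

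**Proposition 3.4.** *Every system realized by a network satisfying the hypotheses of Lemma 3.3 is eliminative.*

*Proof.* Suppose $S$ is self-sustaining. Clamp each cluster with $|S_i|=1$ to a representative of its value, and let $x^*$ be the solution.

The hypotheses of Lemma 3.3 survive fixing nodes. Repeated application therefore lists the free nodes as $w_1,\dots,w_m$ with the following property. Let $Q_t$ be the set of states agreeing with $x^*$ on the clamped nodes and on $w_1,\dots,w_t$. Then $F_{w_{t+1}}$ is constant on $Q_t$. Its value there is $x^*_{w_{t+1}}$, since $x^*\in Q_t$.

Each $q(Q_t)$ is a box. We show by induction that it contains $S$, which is clear for $t=0$. In passing from $t$ to $t+1$, nothing changes if $w_{t+1}$ is hidden. Otherwise only the factor $i$ with $w_{t+1}\in W_i$ can shrink, and $|S_i|\ge2$.

Let $a\in S_i$. Choose $y\in S$ with $G_i(y)=a$, and $x\in Q_t$ with $q(x)=y$. Clamp all clusters except $W_i$ as in $x$, and let $x'$ be the solution. Then $x'\in Q_0$. Each of $w_1,\dots,w_{t+1}$ in turn is either clamped to its value in $x^*$ or forced to that value by its mechanism. Thus $x'\in Q_{t+1}$. By (2) and looplessness, $q_i(x')=G_i(y)=a$. This completes the induction.

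But $q(Q_m)$ is a single point, a contradiction. □

*Proof that (i) implies (ii), (iii) and (iv).* Under (i), every $G\in\mathcal R(\mathcal L)$ is solvable and eliminative. Two distinct solutions $y,y'$ of one intervention would give the self-sustaining box $\prod_i\{y_i,y_i'\}$. Hence $G$ is simple. The simple system (1) has surjective mechanisms, so its whole state space is self-sustaining and it is not realized. □

### 3.2 A loop that survives every intervention

The universal construction needs a signal that any cluster can send to all the others, but that cannot sustain itself. We build it from the network

$$\Phi_p(t)=t_{p+1}\wedge\neg t_{p+2},\qquad p\in\mathbb Z_3 .$$

This network is simple. At a fixed point, $t_p=1$ would require $t_{p+1}=1$ and $t_{p+2}=0$, while $t_{p+1}=1$ requires $t_{p+2}=1$. So $000$ is the only fixed point. Fixing any one variable makes another mechanism constant, which then determines the third variable.

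A nonconstant triple has exactly one $p$ with $(t_p,t_{p+1})=(1,0)$. In particular, $\Phi$ maps nonconstant triples to nonconstant triples.

Consider three wires indexed by $\mathbb Z_3$. An *injector* acts on wires $p,p+1$, currently carried by nodes $u,v$. It has a *control* node $g$ and four gates:

$$g'=\neg g,\qquad u''=g'\wedge\neg u,\qquad u'=\neg u'',\qquad v'=v\wedge\neg g .$$

The two wires continue at $u'=u\vee g$ and $v'$. The injector's *sensor value* is $u\wedge\neg v$. If $g$ equals 0 or the sensor value, then $u'=u$ and $v'=v$. If $g=1$, then $(u',v')=(1,0)$.

A *bus* is a sequence of injectors along the three wires, closed by three gates that compute the initial triple as $\Phi$ of the final triple. The controls are supplied from outside. All gates of a bus are minors of inhibition.

**Lemma 3.5.**

*(a) Suppose each control is required to equal either a given constant or its injector's sensor value. Then the bus has exactly one solution under every intervention on its gates.*

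*(b) If all bus gates are satisfied and each control equals 0 or its sensor value, then all wires carry 0.*

*(c) If all bus gates are satisfied and some control equals 1, then the triple of wire values is nonconstant at every position.*

*Proof.* For (a), consider one injector. If $g'$ is clamped or $g$ is constant, then an unclamped $u''$ equals $0$ or $\neg u$. If $g'$ is free and $g=u\wedge\neg v$, then an unclamped $u''$ equals $\neg u$. In every case, including clamps at $u''$ or $u'$, the node $u'$ is a constant or a copy of $u$. Likewise $v'$ is a constant or a copy of $v$. Which alternative holds does not depend on the wire values.

Each wire as a whole is therefore constant or a copy. So the final triple must solve a fixed point intervention of $\Phi$. That intervention has one solution, and forward evaluation extends it uniquely to a solution of the bus.

In (b), every injector leaves the wires unchanged, so they carry a fixed point of $\Phi$.

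In (c), the triple is nonconstant just after the injector with control 1. Every injector preserves nonconstancy, and so does $\Phi$. Follow the triple once around the bus. □

### 3.3 Universality: propose, object, exclude

Assume that $\mathcal L$ has inhibition. It suffices to build a network from minors of $u\wedge\neg v$. For if only its negation is available, replace each node $w$ by a new hidden node $w'$ with mechanism $\neg F_w$, followed by $w=\neg w'$. Both gates are minors of the negated inhibition. An intervention on this pair acts as an intervention on the old node, so simplicity and (2) are preserved.

Inhibition with constants computes any two-input function with a bounded number of gates. We may therefore use arbitrary acyclic subcircuits.

The network works in $n$ rounds, all present in one system of simultaneous equations. In each round, hidden nodes propose a coarse solution. A cluster may object by holding other data or by raising a flag. An objection moves the remaining clusters to the next round, and it exposes at least one cluster that violates its own equations. Later proposals treat exposed clusters as clamped.

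**The clusters.** For each round $r=1,\dots,n$, the cluster $W_j$ contains a *data word* $d_j^r\in\{0,1\}^\ell$ and a *flag word* $f_j^r\in\{0,1\}^3$. Define

$$q_j=\rho_j(d_j^r)\quad\text{for the least }r\text{ with }f_j^r=000,$$

using $r=n$ if there is no such round. This map is surjective.

**The mechanisms.** There are hidden *switches* $e_j^r$, and $e_j^1$ has the constant mechanism 0. Write $E^r=\{j:e_j^r=1\}$. Round $r$ has five parts. All nodes introduced in them are hidden.

1. *Proposal.* For each $j$ and each $w\in W_j$, from any round, there is a reading gate $e_j^r\wedge\neg w$. These gates and the switches $e^r$ determine the decoded value of every cluster in $E^r$. From them alone, an acyclic circuit runs the solver on the intervention that clamps $E^r$ to those values. Call its output words $z_j^r$.

2. *Writing.* Each round-$r$ node $w\in W_j$ has a *source*. For a data node this is the corresponding bit of $z_j^r$. For a flag node it is specified in part 4. The source passes through a private chain of $r$ inhibition gates, whose negated inputs are
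$$e_j^r,\ e_j^{r-1},\ \dots,\ e_j^1$$
in that order. Call the last gate $\hat w$. The mechanism of $w$ copies $\hat w$.

3. *Alarm.* An acyclic circuit reads $e^r$ and the pairs $w,\hat w$ for round-$r$ data nodes. It outputs 1 exactly when $w\ne\hat w$ for such a node in a cluster outside $E^r$.

4. *Bus.* The round has its own bus. The first injector is controlled by the alarm. Then each $j$ has three consecutive injectors, one on each pair $p,p+1$. A gate computes the sensor value of the $p$-th injector directly from its two input nodes, and this gate is the source of $f^r_{j,p}$. The injector's control is the gate $f^r_{j,p}\wedge\neg e_j^r$.

5. *Exclusion.* If $r<n$, an acyclic circuit reads $e_j^r$ and the pairs $w,\hat w$ for round-$r$ nodes of $W_j$. Its output $e_j^{r+1}$ is 1 exactly when $e_j^r=1$ or some pair differs.

Each round has $O(s+n^2\ell)$ nodes, giving the stated size.

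*Proof of simplicity.* Fix any intervention, possibly on hidden nodes or parts of clusters. Suppose all nodes of earlier rounds and the switches $e^1,\dots,e^r$ are settled. This is immediate for $r=1$.

Let $j$ have $e_j^r=1$, and let $w\in W_j$ belong to round $r$ or later. In the chain of $w$, the gate inhibited by $e_j^r$ is either clamped or equal to 0, whatever precedes it. The remaining gates in that chain use only earlier switches as inhibitors. So the end of the chain and $w$ can be settled. Thus all of $W_j$ can be settled.

Every reading gate of round $r$ now has either $e_j^r=0$ or two settled inputs. We can therefore settle the reading gates, the proposal circuit, the data chains, the data nodes and the alarm, in that order.

Next consider the bus together with the paths from its sensor gates, through the flags, to its controls. Treat nodes already settled as clamped. Given the switches, every node on such a path after the sensor gate is a constant or a copy of its predecessor. The sensor gate is a constant or computes the sensor value. Lemma 3.5(a) therefore gives this block exactly one solution, so it can be settled.

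Finally, settle the exclusion circuits. By induction the whole network is settled. □

*Proof of (2).* Let all nodes of $W_i\cup H$ be satisfied. Define $E^{n+1}$ by the rule in part 5. Then

$$\varnothing=E^1\subseteq E^2\subseteq\dots\subseteq E^{n+1}\subseteq V\setminus\{i\}. \tag{3}$$

For $j\notin E^r$, every round-$r$ chain of $j$ transmits its source. For $j\notin E^{r+1}$, each of its three round-$r$ controls therefore equals both the corresponding flag and the sensor value. For $j\in E^r$, these controls are 0.

Call a round *quiet* if all its controls, including the alarm, are 0. We need two facts.

First, if $E^{r+1}=E^r$, then round $r$ is quiet. The alarm is 0, and every other control is 0 or its sensor value. By Lemma 3.5(b), all wires and hence all sensor values are 0.

Second, if round $r$ is not quiet, then $f_j^r\ne000$ for every $j\notin E^{r+1}$. The three injectors of $j$ leave the wires unchanged, so they see the same triple. It is nonconstant by Lemma 3.5(c), so one of their sensor values is 1.

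By (3) and the first fact, some round is quiet. Let $r$ be the first. Take $j\notin E^r$. Its earlier flag words are nonzero by the second fact. Its flag word $f_j^r$ is zero because its controls are zero. Also $d_j^r=z_j^r$, because the alarm is zero. Hence $q_j=\rho_j(z_j^r)$.

For $j\in E^r$ the same equality holds, since the solver's output respects the clamps. Thus $q(x)$ solves an intervention on $E^r$. As $i\notin E^r$, it satisfies the equation of $G_i$. □

So every solvable system is realized. This includes (1), every other simple system, and the nonsimple system $(u,v)\mapsto(v,u)$. Statements (ii), (iii) and (iv) all fail, and Theorem 3.1 is proved.

The result extends to simple structural causal models whose exogenous variables also have finite ranges. Add those variables as coordinates with constant mechanisms, and always clamp them to the context. A single inhibition network then gives the correct outcome for every context and intervention. It therefore reproduces all interventional and counterfactual distributions.

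## 4 The three classes and their classification

Call $G$ *contracting* if there are ultrametrics $\delta_i$ on the sets $Y_i$ such that, with $\delta=\max_i\delta_i$,

$$\delta(G(y),G(y'))<\delta(y,y')\qquad\text{for all }y\ne y'.$$

**Theorem 4.1.** *For a complete library $\mathcal L$, the class $\mathcal R(\mathcal L)$ is as follows.*

| Condition on $\mathcal L$ | $\mathcal R(\mathcal L)$ | Examples |
|---|---|---|
| No inhibition; at most one of conjunction and disjunction | Contracting systems | {NAND}; {AND, XOR} |
| No inhibition; both conjunction and disjunction | Eliminative systems | {AND, OR, NOT}, with or without XOR and majority |
| Inhibition | Solvable systems | $\{u\wedge\neg v\}$; {multiplexer} |

*The three classes are strictly increasing, and simple systems witness both strict inclusions.*

The last row is Theorem 3.1. We prove the other two in turn.

### 4.1 A fixed order: contraction

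*Under the first condition, every simple network is acyclic.* After exchanging 0 and 1 if necessary, assume that $\mathcal L$ has no disjunction. Consider the derivative

$$\partial_vF_w=F_w|_{x_v=0}\oplus F_w|_{x_v=1}.$$

Up to negation, every restriction of $F_w$ to two variables $x_v,x_u$ is a constant, a variable, a parity or a conjunction. Its derivative in $v$ is constant or equals $x_u$. Hence $\partial_vF_w$ is monotone. If $F_w$ depends on $v$, the derivative is therefore 1 at the all-one state.

Suppose the graph of actual dependencies has a cycle. A shortest cycle has no chord. Clamp all other nodes to 1. Each node of the cycle now copies or negates its predecessor, so there are zero or two solutions. This contradicts simplicity.

*Acyclic networks realize only contracting systems.* List the nodes topologically as $w_1,\dots,w_m$. For $0\le t\le m$, let $\sim_i^t$ be the equivalence relation on $Y_i$ generated by the pairs $q_i(a),q_i(a')$, where $a,a'$ agree on $W_i\cap\{w_1,\dots,w_t\}$. These relations decrease from the total relation to equality. For $t<m$ we claim that

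$$y_j\sim_j^ty_j'\ \text{ for all }j\quad\Longrightarrow\quad G_i(y)\sim_i^{t+1}G_i(y'). \tag{4}$$

By transitivity, we may assume that $y,y'$ have representatives agreeing on the first $t$ nodes. Clamp all clusters except $W_i$ to these representatives. The two solutions agree on the first $t$ nodes, and also on $w_{t+1}$ if it belongs to $W_i$. Their $W_i$-parts decode to $G_i(y)$ and $G_i(y')$, proving (4).

Let $\delta_i(a,a')$ count the indices $t$ with $a\not\sim_i^ta'$. This is an ultrametric, and (4) says that $G$ lowers every positive distance by at least one.

*Every contracting system is realized.* Let $r_0>\dots>r_m=0$ be the values of $\delta$. The closed balls of these radii form successively finer partitions of each $Y_i$. Give $W_i$ blocks of nodes numbered $1,\dots,m$. Block $t$ selects, surjectively, an $r_t$-ball inside the $r_{t-1}$-ball already selected. The final singleton defines $q_i$.

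By contraction, the selected $r_{t-1}$-balls of all coordinates determine the $r_t$-ball containing $G_i(q(x))$. Let block $t$ be computed from earlier blocks by an acyclic $\mathcal L$-circuit. It selects that ball whenever it lies inside the ball already selected at $i$, and makes an arbitrary choice otherwise.

The network is acyclic, hence simple. If $W_i\cup H$ is satisfied, induction on $t$ shows that every ball selected at $i$ contains $G_i(q(x))$. This gives (2). □

### 4.2 An order that depends on values: elimination

Proposition 3.4 gives one inclusion in the second row. For the other, let $G$ be eliminative. We first describe a decision tree and then implement it with gates.

**The clusters.** The cluster $W_i$ has one bit for each pair of distinct values in $Y_i$, naming the winner of that pair. Let $q_i$ be a value with the most wins, breaking ties by a fixed order. This map is surjective. Moreover, for nonempty $T\subseteq Y_i$,

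$$\text{every value outside }T\text{ loses to every value in }T\quad\Longrightarrow\quad q_i\in T. \tag{5}$$

Indeed, members of $T$ then have at least $|Y_i\setminus T|$ wins, and other values have fewer.

**The tree.** The following procedure reads cluster bits one at a time. It *prescribes* a value for each bit just before reading it. It maintains a box $S$ and a set $E$, initially $Y$ and $\varnothing$, with two invariants:

- For $j\in E$, all bits of $W_j$ have been read and $S_j=\{q_j\}$.
- For $j\notin E$, exactly the pairs not contained in $S_j$ have been read. Every value outside $S_j$ loses to every value in it, and $G_j(S)\subseteq S_j$.

While $S$ has more than one point, it is not self-sustaining. Choose $j$ with $|S_j|\ge2$ and $a\in S_j\setminus G_j(S)$. Read the pairs $\{a,a'\}\subseteq S_j$, prescribing that $a$ loses. If all these bits are as prescribed, delete $a$ from $S_j$. Otherwise read the rest of $W_j$ with arbitrary prescriptions, add $j$ to $E$, and set $S_j=\{q_j\}$.

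By (5), the box shrinks in both cases, and the invariants persist. At the end, all bits have been read and $S=\{q(x)\}$. If every bit of $W_i$ has its prescribed value, then $i\notin E$, and so $q_i(x)=G_i(q(x))$.

**The gates.** The procedure is a binary decision tree that reads each cluster bit once on every branch. For each tree vertex $\nu$ prescribing 1, build a private chain computing the conjunction of the literals on the path to $\nu$. Take these literals in reverse order, so that the root's literal comes last. Compute each cluster bit $w$, by a private acyclic circuit, as the disjunction of the chains for vertices that read $w$. When the hidden nodes are satisfied, the mechanism of $w$ returns its prescribed value. This proves (2).

A complete library contains a nonmonotone function and thus has negation as a minor. Implement a chain link $c\wedge x_v$ by a conjunction gate. Implement $c\wedge\neg x_v$ as $\neg(\neg c\vee x_v)$. Add an output negation where the library requires it. In both cases the two-input gate reads the node $v$ itself. When the literal is false, that gate ignores its other input.

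To prove simplicity, fix any intervention. Suppose the bits on the path to a tree vertex $\mu$ are settled at the values specified by that path, and let $\mu$ read $w$. The chain for $\mu$, if present, uses only settled bits.

Any other vertex reading $w$ is incomparable with $\mu$. At their last common ancestor, its path has a literal that is false under the settled values. The gate reading that literal can be settled. So can the rest of its chain, which reads only bits from still earlier ancestors. Hence $w$ can be settled, and we move to the corresponding child of $\mu$.

At a leaf all cluster bits are settled. The remaining nodes form acyclic circuits over them. The network is therefore simple. □

### 4.3 The classes differ

The inclusions follow by enlarging the library. The network

$$(c,u,v)\longmapsto(0,\ c\wedge v,\ c\vee u)$$

is simple, since either value of $c$ makes another mechanism constant. It realizes itself, so it is eliminative. It is not contracting: the mutual dependence of $u$ and $v$ would require both $\delta_u(0,1)<\delta_v(0,1)$ and the reverse. The system (1) is simple and not eliminative. This completes the proof of Theorem 4.1.

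## 5 The cost of keeping the graph

The hidden nodes in Section 3.3 connect all the clusters. One might want wires between clusters to follow only the target's own dependency graph. This can be exponentially more expensive, whatever gates are used.

For $k\ge1$, let $G^{(k)}$ have $n=12k$ Boolean coordinates $v_j,a_j,b_j$, for $j\in\mathbb Z_{4k}$, with equations

$$a_j=v_j,\qquad b_j=v_j,\qquad v_{j+1}=\begin{cases}a_j\vee b_j&0\le j<2k,\\ a_j\wedge b_j&2k\le j<4k.\end{cases}$$

Let $D_k$ be its dependency graph. The system is monotone, so $n$ iterations from zero solve any intervention. It has a solver of size $O(n^2)$, and Theorem 3.1 realizes it with $O(n^3)$ nodes.

**Theorem 5.1.** *Let $F$ be a simple system, with arbitrary finite state sets, whose dependencies lie in $D_k$. Suppose $qF=G^{(k)}q$ for a product of surjections $q$. Then some coordinate of $F$ has at least $\exp(2^k/8)$ states.*

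*In particular, a realization of $G^{(k)}$ with no hidden nodes, and with wires between clusters only along $D_k$, has at least $2^{n/12}/8$ nodes.*

*Proof.* Let $M$ be the largest number of states of a coordinate. Write $X_j$ for the state set of $v_j$, and $X_j^c$ for its fibre over $c\in\{0,1\}$. Let $\phi_j(x,x')$ be the state of $v_{j+1}$ obtained when $a_j$ is computed from $x$ and $b_j$ from $x'$. Put $c_j=0$ for $0\le j<2k$ and $c_j=1$ otherwise.

Given distributions $\mu_j^c$ on the fibres, define a stochastic matrix $K_j$ from $X_j$ to $X_{j+1}$. From $x$, draw $\xi\sim\mu_j^{c_j}$, and move to $\phi_j(x,\xi)$ or $\phi_j(\xi,x)$ with equal probability. Since $c_j$ is neutral for the coarse gate, $K_j$ sends $X_j^c$ into $X_{j+1}^c$. These matrices depend continuously on the distributions. Brouwer's theorem therefore gives a choice with

$$\mu_{j+1}^c=\mu_j^cK_j\qquad\text{for all }j,c .$$

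Each random choice in $K_j$ amounts to clamping either $b_j$ or $a_j$. Make these choices independently for all $j$. Solutions of the resulting intervention correspond to fixed points of a random self-map of $X_0$, and there is always exactly one. The expected number of fixed points is a trace (compare [18]), so

$$\mathrm{tr}(K_0\cdots K_{4k-1})=1. \tag{6}$$

This trace is the sum of contributions from the two fibres. We bound each from below.

On fibre 0, put $\mu=\mu_0^0$, $\nu=\mu_k^0$, $P=K_0\cdots K_{k-1}$ and $Q=K_k\cdots K_{4k-1}$. Place independent samples $\xi_1,\dots,\xi_{2^k}$ from $\mu$ at the leaves of a complete binary tree. Combine siblings at height $j$ using $\phi_j$, and call the root $R$. By induction, values at height $j$ have law $\mu_j^0$.

The value at a uniformly chosen leaf and the root have joint law $\mu(x)P(x,x')$. By convexity, its relative entropy from $\mu\otimes\nu$ is at most

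$$2^{-k}\sum_tI(\xi_t;R)\le2^{-k}I(\xi_1,\dots,\xi_{2^k};R)\le2^{-k}\ln M .$$

The first inequality uses independence of the leaves.

The same argument applies to $K_k\cdots K_{2k-1}$. By data processing, it also bounds the relative entropy of $\nu(x')Q(x',x)$ from $\nu\otimes\mu$. Pinsker's inequality bounds total variation by the square root of half the relative entropy [19]. Both joint laws are thus within

$$\varepsilon=\sqrt{2^{-k-1}\ln M}$$

of the corresponding product law.

On the support of $\mu\otimes\nu$, set

$$\alpha=\min\{1,P(x,x')/\nu(x')\},\qquad\beta=\min\{1,Q(x',x)/\mu(x)\}.$$

Each has expectation at least $1-\varepsilon$ under $\mu\otimes\nu$. Hence

$$\mathrm{tr}(PQ)\ge\mathbb E[\alpha\beta]\ge\mathbb E[\alpha+\beta-1]\ge1-2\varepsilon .$$

For fibre 1, repeat the argument starting at $v_{2k}$ and use cyclic invariance of the trace. Equation (6) gives $1\ge2-4\varepsilon$, so $\ln M\ge2^k/8$.

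For the last assertion, treat each cluster as one coordinate, as in Section 2. □

## 6 Limits of the results

**Interventions on all nodes matter.** Suppose uniqueness were required only when whole clusters are clamped. Any complete library could then implement any simple system, by computing each mechanism with an ordinary circuit. The classification concerns fine models that are themselves simple.

**Two states per node matter.** The system (1) has only one-input mechanisms and still produces a spurious equilibrium. The gate criterion is not a statement about larger fine alphabets. Coarse alphabets may be any finite sets.

**The gate test transfers a guarantee.** For a particular network, the hypothesis on mechanisms in Lemma 3.3 can be read from the individual truth tables. Together with simplicity, it certifies every realization, including those that fail Autio's graph test. It does not establish simplicity. A network that contains inhibition may also have only simple abstractions.

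**Universality is about representation.** The construction uses hidden nodes, wired-in constants and unrestricted fan-out. It contains a solver for the target, so it gives no faster way to find equilibria. No convergence of an update schedule is claimed.

## 7 Consequences and remaining questions

For causal explanation, the gates of a simple network restrict which high-level models can be true of it, however many nodes it has and however they are decoded. A simple network of AND, OR, NOT and XOR gates can never have (1) as an exact abstraction. Once inhibition is available, the choice of gates excludes no solvable model.

Three questions remain. Is there a comparable classification for gates with three or more states? Does one two-input gate remain universal when hidden nodes are forbidden? For simple targets, can the size bound depend on circuits for the mechanisms instead of a solver?

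*Status.* All results rest on the proofs above. They have not been checked by computer or externally reviewed.

## References

[1] P. M. Autio. Reciprocity without losing causality: A sharp graph criterion for finite causal value quotients. Preprint, version 1, 7 November 2026.

[2] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[3] S. Beckers and J. Y. Halpern. Abstracting causal models. *AAAI* 33 (2019), 2678–2685.

[4] A. Geiger et al. Causal abstraction: A theoretical foundation for mechanistic interpretability. *JMLR* 26(83) (2025), 1–64.

[5] S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49(5) (2021), 2885–2915.

[6] T. Szabó and E. Welzl. Unique sink orientations of cubes. *FOCS* (2001), 547–555.

[7] A. Richard. Fixed point theorems for Boolean networks expressed in terms of forbidden subnetworks. arXiv:1302.6346.

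[8] J. Aracena. Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology* 70 (2008), 1398–1409.

[9] Ä. Baumeler and S. Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics* 18 (2016), 013036.

[10] M. Hirt, U. Maurer and B. Przydatek. Efficient secure multi-party computation. *ASIACRYPT* (2000), 143–161.

[11] P. Wang, Y. Chen and Z. Wang. Local resolution of cyclic causality across classical processes and quantum causal models. arXiv:2612.41904.

[12] S. Malik. Analysis of cyclic combinational circuits. *IEEE Transactions on Computer-Aided Design* 13(7) (1994), 950–956.

[13] T. R. Shiple, G. Berry and H. Touati. Constructive analysis of cyclic circuits. *European Design and Test Conference* (1996), 328–333.

[14] B. D. Bernheim. Rationalizable strategic behavior. *Econometrica* 52 (1984), 1007–1028.

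[15] F. Robert. *Discrete Iterations: A Metric Study*. Springer, 1986.

[16] S. Kosub. Dichotomy results for fixed-point existence problems for Boolean dynamical systems. *Mathematics in Computer Science* 1 (2008), 487–505.

[17] A. Drobyshev and G. Bokov. A complete complexity dichotomy for cyclic attractor detection in Boolean networks with restricted local rules. arXiv:2606.30270.

[18] C. Ferradini, V. Gitton and V. Vilasini. Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

[19] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.
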